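# The Critical Bandwidth of Smoothed Composite Quantile Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse composite quantile regression is computed from a smoothed check function that is not convex. We determine how small the bandwidth $h$ can be before the mean number of stationary points of the objective grows exponentially. For a Gaussian design with $d$ fitted covariates, the answer depends only on $\alpha=nhf_{\min}/d$, where $f_{\min}$ is the smallest error density at the quantiles of interest. There is an explicit constant $\alpha_c\approx0.242$ with the following property. If $\alpha>\alpha_c$, then with probability tending to one the objective has exactly one stationary point, simultaneously over a continuum of quantile levels. If $\alpha<\alpha_c$, the mean number of stationary points is exponential in $d$, and we obtain the exact exponent.

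**Keywords:** Bandwidth; Kac–Rice formula; Nonconvex optimization; Quantile regression; Smoothing.

## 1 Introduction

Quantile regression (Koenker and Bassett (1978)) is a standard tool for heterogeneous data. In high dimensions it is usually computed by gradient methods, which call for a smooth loss. One popular device replaces the indicator inside the check function by a distribution function with bandwidth $h$ (Horowitz (1998); Heller (2007)). Qu, Hao and Sun (2022) combined this device with hard thresholding to compute their sparse composite quantile regression (SCQR) estimator over an interval of quantile levels.

The resulting loss is not convex. The error bound of Qu, Hao and Sun (2022) for their algorithm assumes a positive restricted eigenvalue of the Hessian, and such a bound cannot hold at every parameter value. Other authors have avoided the difficulty by using convolution smoothing (Fernandes, Guerre and Horta (2021); Tan, Wang and Zhou (2022); He et al. (2023)). It does not seem to have been asked at which bandwidth the nonconvexity begins to matter.

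General results on nonconvex risks do not answer this question. Mei, Bai and Montanari (2018) transferred the population landscape to the sample by uniform convergence of the Hessian. Such a transfer can fail for nonsmooth losses (Wang, Díaz and Jiang (2026)). Maillard, Ben Arous and Biroli (2020), Asgari, Montanari and Saeed (2025), and Montanari and Saeed (2026) used the Kac–Rice formula to study the mean number of stationary points or local minima. These works are the closest to ours, but they keep the loss fixed and take $n$ proportional to $d$. Here $d/n\to0$, the curvature of the loss diverges, and the sample Hessian does not concentrate.

This article makes two contributions. First, we prove that the stationary point is unique, at all levels at once, above an explicit bandwidth of order $d/n$. This includes a range in which the Hessian at the true parameter is far from positive definite. Second, we compute the exponential growth rate of the mean number of stationary points, and show that it becomes positive at exactly the same bandwidth. The strategy of deducing uniqueness from a first-moment count comes from the study of Gaussian random landscapes (Fyodorov (2004); Belius et al. (2022); Huang and Sellke (2023)).

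Section 2 defines the objective and the critical constant. Section 3 recalls the algorithm. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 Some Preliminaries

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z)$, where $Z\in\mathbb R^d$ holds the covariates of a given model, and put $X=(1,Z^\top)^\top$. Let $\Theta=[\tau_L,\tau_U]\subset(0,1)$ with $\tau_L<\tau_U$. With $\Phi$ and $\phi$ the standard normal distribution and density functions, the smoothed objective is
$$\ell_\tau(\beta)=\frac1n\sum_{i=1}^n\psi_{\tau,h}(Y_i-X_i^\top\beta),\qquad \psi_{\tau,h}(u)=u\{\tau-\Phi(-u/h)\}.$$
Dots denote derivatives. Define
$$L(u)=\Phi(u)+u\phi(u),\qquad K(u)=\dot L(u)=(2-u^2)\phi(u).$$
Then $\dot\psi_{\tau,h}(u)=\tau-L(-u/h)$ and $\ddot\psi_{\tau,h}(u)=K(u/h)/h$. The kernel $K$ integrates to one, is negative for $|u|>\sqrt2$, and has minimum $-2\phi(2)$. In particular, $\ddot\ell_\tau$ is negative semidefinite wherever all residuals exceed $\sqrt2h$.

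### 2.2 The Critical Constant

For $0\le r<1/\{2\phi(2)\}$, let
$$J(r)=\int\frac{K(u)}{1+rK(u)}\,du .$$
This function decreases strictly from $1$ to $-\infty$. Let $r_c$ be its zero and put $\alpha_c=1/r_c$. Thus $\alpha_c$ solves
$$\int\frac{K(u)}{\alpha_c+K(u)}\,du=0. \tag{1}$$
Quadrature gives $\alpha_c\approx0.242$. Equation (1) plays the role of the stability condition of de Almeida and Thouless (1978). Further define
$$m(r)=\max_{\zeta\in\mathbb C,\,|\zeta|=r}\int\{|1+\zeta K(u)|-1\}\,du,\qquad \Sigma(\alpha)=\min_{r>0}\{\alpha m(r)-\log(\alpha r)-1\}. \tag{2}$$

**Proposition 1.** *The function $\Sigma$ is continuous and nonincreasing. It is zero for $\alpha\ge\alpha_c$ and positive for $0<\alpha<\alpha_c$.*

## 3 Computational Algorithm

For a finite grid $\{\tau_k\}\subset\Theta$, the SCQR algorithm takes a gradient step on each $\ell_{\tau_k}$ and keeps the covariates whose coefficient vectors have the largest norms. While the retained set is unchanged, the update is
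$$\beta_k^{[l+1]}=\beta_k^{[l]}-\dot\ell_{\tau_k}(\beta_k^{[l]})/\lambda^{[l]}. \tag{3}$$
The numbers $\lambda^{[l]}$ are found by backtracking, and we take them to lie in a compact subset of $(0,\infty)$. For a fixed $\varrho>0$, they satisfy
$$\sum_k\ell_{\tau_k}(\beta_k^{[l+1]})\le\sum_k\ell_{\tau_k}(\beta_k^{[l]})-\frac{\varrho\lambda^{[l]}}2\sum_k|\beta_k^{[l+1]}-\beta_k^{[l]}|^2 . \tag{4}$$
These rules ensure only that limit points are stationary. Whether the algorithm finds the estimator, even on the correct support, therefore depends on which stationary points exist.

## 4 Theoretical Properties

We use the following conditions.

(C1) $Z$ is normal with nonsingular covariance, and $Y=Z^\top\theta^\star+\epsilon$ with $\epsilon$ independent of $Z$.

Affine reparametrization preserves stationary points. We therefore take $Z\sim N(0,I_d)$ and $\theta^\star=0$ from now on.

(C2) The law of $\epsilon$ is fixed, and $\epsilon=\epsilon^\circ+\sigma\xi$, where $\sigma>0$ and $\xi$ is standard normal and independent of $\epsilon^\circ$.

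The law of $\epsilon^\circ$ is arbitrary, so the errors may be skewed, multimodal or without moments. Write $F$, $f$ and $q_\tau$ for the distribution function, density and quantiles of $\epsilon$. The true coefficient is $\beta_\tau^\star=(q_\tau,0^\top)^\top$.

(C3) $d/\log n\to\infty$, $d\log n/n\to0$, $h\to0$, and $nh/d\to\gamma\in(0,\infty]$.

Put $\alpha=\gamma f_{\min}$, where $f_{\min}=\min_{\tau\in\Theta}f(q_\tau)$.

### 4.1 Uniqueness Property

**Theorem 1** (Uniqueness)**.** *Suppose that (C1)–(C3) hold and $\alpha>\alpha_c$. There is a constant $c>0$ such that, with probability tending to one, $\ell_\tau$ has exactly one stationary point $\hat\beta_\tau$ in $\mathbb R^{d+1}$ for every $\tau\in\Theta$. This point is the global minimizer, satisfies $\ddot\ell_\tau(\hat\beta_\tau)\succeq cI$, and is an analytic function of $\tau$.*

Since Theorem 1 covers all levels simultaneously, it applies to grids of any size.

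**Corollary 1.** *On the event of Theorem 1, consider the SCQR iteration with any grid and any initial value. If it eventually retains exactly the covariates in $Z$, then it converges to the global minimizer of the smoothed composite loss on that support.*

**Remark 1.** Theorem 1 is not a consequence of convexity near the truth. At the level where $f(q_\tau)=f_{\min}$, only $\{2\sqrt2\alpha+o_p(1)\}d$ observations have positive curvature at $\beta_\tau^\star$. Hence, for $\alpha_c<\alpha<1/(2\sqrt2)\approx0.354$, a positive fraction of the eigenvalues of $\ddot\ell_\tau(\beta^\star_\tau)$ are nonpositive.

### 4.2 Number of Stationary Points

Let $N(\tau)$ be the number of stationary points of $\ell_\tau$ with $|\beta-\beta_\tau^\star|\le1$. With probability tending to one there are no others, by Lemma 3 below.

**Theorem 2** (Exact Exponent)**.** *Under (C1)–(C3) with $\gamma<\infty$,*
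$$\frac1d\log E\int_\Theta N(\tau)\,d\tau\to\Sigma(\alpha).$$

Together with Proposition 1, Theorem 2 shows that $\alpha_c$ is the exact point at which the mean count turns exponential. The theorem applies to every subinterval of $\Theta$, so the transition occurs first at the levels of lowest density.

**Remark 2.** Qu, Hao and Sun (2022) use a bandwidth of the form $h=c_hn^{-1/3}$. The corresponding critical model size is $c_hf_{\min}n^{2/3}/\alpha_c$. For their choice $c_h=1.9$ and $\Theta=[0.2,0.8]$, with standard normal errors, this is about $2.2\,n^{2/3}$.

## 5 Conclusions

The nonconvexity of the smoothed check loss creates no extra stationary points when $h$ exceeds $\alpha_cd/(nf_{\min})$ by a fixed factor. Below that bandwidth, their mean number is exponential in $d$. The second statement concerns the mean only: we have not proved that a typical sample has several stationary points for every $\alpha<\alpha_c$. The results are also confined to Gaussian location models and to a given support. They do not address whether thresholding finds that support.

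## Supplementary Material

Constants $c,C>0$ may change from line to line. By (C3), fixed powers of $n$ are $e^{o(d)}$. The letter $G$ denotes a matrix of independent standard normal entries. For a symmetric matrix $\Lambda$, let $s_j(\Lambda)$ be its $j$th largest singular value, and put
$$P_\Lambda(\zeta)=\det(I+\zeta\Lambda)=\sum_je_j(\Lambda)\zeta^j,\qquad M_\Lambda(r)=\frac1{2\pi}\int_{-\pi}^{\pi}|P_\Lambda(re^{i\omega})|\,d\omega .$$
We use three standard facts.

**(F1)** If two symmetric matrices differ by rank at most $k$, their eigenvalue counting functions differ by at most $k$. Hence the sums of a function $g$ over their eigenvalues differ by at most $k$ times the variation of $g$ on an interval containing both spectra. Also, $s_j$ of one matrix is at least $s_{j+k}$ of the other.

**(F2)** A polynomial $Q$ of degree $k$ in normal variables satisfies $\|Q\|_{L^2}\le3^k\|Q\|_{L^1}$. This follows from hypercontractivity (Janson (1997, Chapter 5)).

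**(F3)** Let $\mathcal A\subset\mathbb R^d\times\mathbb R^n$ be closed, and let $g\in\mathbb R^n$ and $g'\in\mathbb R^d$ be independent standard normal vectors. Then
$$P\{Gv=x\text{ for some }(v,x)\in\mathcal A\}\le2P\big\{\big||v|g-x\big|\le|v||g'|\text{ for some }(v,x)\in\mathcal A\big\}.$$
This is the min–max comparison of Gordon (1985), applied to $u^\top(Gv-x)$ over $|u|=1$ and compact subsets of $\mathcal A$. See also Thrampoulidis, Oymak and Hassibi (2015).

### S1 Proof of Proposition 1

For $\zeta=re^{i\omega}$ we have $|1+\zeta K|=(1+2rK\cos\omega+r^2K^2)^{1/2}$. So the integral in (2) is strictly concave in $\cos\omega$, with derivative $r\int K/|1+\zeta K|$.

At $\cos\omega=1$, this derivative is $rJ(r)$ if $1+rK$ has no zero, and $-\infty$ otherwise. At $\cos\omega=-1$, it is at least $r$ if $1-rK$ has no zero, and $+\infty$ otherwise. There are thus two cases.

- If $r\le r_c$, the only maximizer is $\zeta=r$, and $m(r)=r$.
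- If $r>r_c$, the maximizer is nonreal and unique up to conjugation, and $m(r)>r$.

The function $m$ is convex, and it is differentiable by the envelope theorem. Since $x-\log x-1\ge0$ with equality only at $x=1$, we get $\Sigma(\alpha)\geq 0$, with equality exactly when $1/\alpha\le r_c$. Continuity holds because $\Sigma(\alpha)+\log\alpha$ is concave. Monotonicity follows on writing $r=x/\alpha$, because $\alpha m(x/\alpha)$ is nonincreasing in $\alpha$. ∎

We record one consequence. If $\alpha<\alpha_c$, the function $\alpha m(r)-\log r$ has negative derivative at $r_c$, so its minimizer exceeds $r_c$. The corresponding nonreal $\zeta$ is a stationary point of $\alpha\int(|1+\zeta K|-1)-\log|\zeta|$. With $T_\zeta(x)=\zeta x/(1+\zeta x)$, this gives
$$\alpha\int T_\zeta(K)\,|1+\zeta K|=1,\qquad \alpha\int|T_\zeta(K)|^2\,|1+\zeta K|=1. \tag{S1}$$
The first identity is stationarity. The second follows by dividing the first by $\zeta$ and taking imaginary parts.

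### S2 Three Lemmas

**Lemma 1.** *Let $\Lambda$ be a symmetric $n\times n$ matrix, let $G$ be $n\times k$, and put $H=G^\top\Lambda G$. For $r>0$ and $z\in\mathbb C$,*

(a) $\|\det(H-zI)\|_{L^2}\le2(k+1)!\,r^{-k}e^{r|z|}M_\Lambda(r)$;

(b) $E|\det H|\ge k!\max\{|e_k(\Lambda)|,\ (s_k(\Lambda)/9)^k\}$.

*Proof.* By rotation, take $\Lambda$ diagonal, and let $\Lambda_S$ be the product of its entries indexed by $S$. The Cauchy–Binet formula gives $\det H=\sum_{|S|=k}\Lambda_S(\det G_S)^2$. Hence $E\det H=k!\,e_k$.

Suppose $|S\cap S'|=k-j$. Orthogonalizing the shared rows first gives
$$E(\det G_S)^2(\det G_{S'})^2=(j!)^2\prod_{l=j+1}^kl(l+2)=\frac{k!(k+2)!}{(j+1)(j+2)}. \tag{S2}$$
Now
$$3\binom{2j}j-4\binom{2j}{j+1}+\binom{2j}{j+2}=\frac{6}{(j+1)(j+2)}\binom{2j}j .$$
Comparing the coefficients of each monomial therefore yields an identity of a type familiar from Wishart theory:
$$E(\det H)^2=\frac{k!(k+2)!}{6}\,(3e_k^2-4e_{k+1}e_{k-1}+e_{k+2}e_{k-2}).$$
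Cauchy's formula gives $|e_j|\le r^{-j}M_\Lambda(r)$, which proves (a) for $z=0$. For general $z$, expand the determinant in principal minors and use the triangle inequality. The result is at most
$$2(k+1)M_\Lambda(r)\sum_l\binom kl|z|^l(k-l)!\,r^{l-k},$$
which proves (a).

For the second bound in (b), insert $1/\{(j+1)(j+2)\}=\int_0^1t^j(1-t)\,dt$ into (S2). Since
$$\sum_{S,S'}t^{k-|S\cap S'|}\Lambda_S\Lambda_{S'}=\sum_U(1-t)^{|U|}t^{k-|U|}\Big(\sum_{S\supset U}\Lambda_S\Big)^2\ge(1-t)^k\sum_S\Lambda_S^2,$$
we get $E(\det H)^2\ge(k!)^2s_k^{2k}$. Now apply (F2) with degree $2k$. ∎

**Lemma 2.** *Fix $\lambda,c_1,C_1>0$. Let $\Lambda=\mathrm{diag}(K_i)$, where $|K_i|\le1$, $1+\lambda K_i\ge c_1$, and*
$$\sum_i|K_i|\le C_1d,\qquad\sum_iT_\lambda(K_i)\ge(1+4c_1)d. \tag{S3}$$
*Put $\eta=c_1/(2\lambda)$, and let $G$ be $n\times d$. Then $(\mathbf 1,G)^\top\Lambda(\mathbf 1,G)\succeq\eta dI$ with probability at least $1-Ce^{-cd}$.*

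*Proof.* Apply (F3) to the set of $(v,x)$ such that, for some $t$ with $t^2+|v|^2=1$, the vector $x'=x+t\mathbf 1$ satisfies $x'^\top\Lambda x'\le\eta d$. Write $T_i=T_\lambda(K_i)$. On the right-hand event of (F3), the vector $y=|v|g+t\mathbf 1$ satisfies
$$\sum_iT_iy_i^2=\min_{x'\in\mathbb R^n}\{|y-x'|^2+\lambda x'^\top\Lambda x'\}\le|g'|^2+c_1d/2 .$$
The $T_i$ are bounded and $\sum T_i^2\le Cd$. By Bernstein's inequality, each of $\sum T_i(g_i^2-1)$, $\sum T_ig_i$ and $|g'|^2-d$ is at most $c_1d$ in modulus, except with probability $Ce^{-cd}$. In that case the left side is at least $(1+2c_1)d$ and the right side is at most $(1+3c_1/2)d$, which is impossible. ∎

**Lemma 3.** *With probability tending to one, for every $\tau\in\Theta$, every stationary point of $\ell_\tau$ satisfies $|\beta-\beta^\star_\tau|\le1/2$.*

*Proof.* Let $P_n$ be the empirical law. We first bound $(P_n-P)(1_HX^\top v)$ uniformly over half-spaces $H$ in $(Y,Z)$ and unit vectors $v$.

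Clipping $X^\top v$ at $\pm B$ costs at most $(P_n+P)(X^\top v)^2/B=O_p(1/B)$. The clipped function is an integral, over an interval of length $2B$, of signed indicators of intersections of two half-spaces. These sets have VC dimension $O(d)$, so the clipped part is $O_p(B\sqrt{d/n})$. Hence the supremum is $o_p(1)$.

Since $L(-u/h)=\int K(t)1\{u\le-ht\}\,dt$ and $f$ is bounded, it follows that, uniformly in $\beta,\tau,v$,
$$v^\top\dot\ell_\tau(\beta)=E[\{F(X^\top\beta)-\tau\}X^\top v]+o_p(1).$$
At $\beta=\beta_\tau^\star+tv$, the expectation increases with $t$. At $t=1/2$ it is a positive continuous function of $\tau$ and the first coordinate of $v$. It is therefore bounded away from zero. ∎

### S3 Conditioning on the Residuals

Assume $\gamma<\infty$ until Step 4 of Section S4. Let $\mathbf Z$ be the $n\times d$ covariate matrix and $\mathbf X=(\mathbf 1,\mathbf Z)$. For $\beta=(b,\theta)$, put
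$$w_i=\sigma\xi_i-Z_i^\top\theta,\quad u_i=\epsilon_i^\circ+w_i-b,\quad a_i=\tau-L(-u_i/h),\quad K_i=K(u_i/h).$$
With $\Lambda=\mathrm{diag}(K_i)$ and $A=\mathbf X^\top\Lambda\mathbf X$, we have $n\dot\ell_\tau=-\mathbf X^\top a$ and $nh\ddot\ell_\tau=A$. The level $\tau$ will be either fixed or equal to $\bar\tau=n^{-1}\sum_i L(-u_i/h)$. In both cases $a$ is measurable for the $\sigma$-field $\mathcal F$ generated by the pairs $(\epsilon_i^\circ,w_i)$.

Let $\varsigma^2=\sigma^2+|\theta|^2$ and $S=(I-\theta\theta^\top/\varsigma^2)^{1/2}$. Given $\mathcal F$, the matrix $\mathbf Z$ is distributed as $-w\theta^\top/\varsigma^2+GS$. So $\mathbf Z^\top a$ has the density $p$ of
$$N(-\theta\,a^\top w/\varsigma^2,\ |a|^2S^2).$$
Write $E_v$ and $P_v$ for conditioning on $\mathcal F$ and $\mathbf Z^\top a=v$. If $\Pi$ is the projection onto $a^\perp$, then under $P_v$ we can write
$$\mathbf Z=G+\Delta,\qquad\Delta=-\Pi w\theta^\top/\varsigma^2+\Pi G(S-I)+a(v-G^\top a)^\top/|a|^2. \tag{S4}$$
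The matrix $\Delta$ has rank at most two.

Let $F_\theta$ and $f_\theta$ be the distribution function and density of $\epsilon^\circ+\varsigma\xi$, and put $L_i=L(-u_i/h)$. Uniformly for bounded $\beta$, the means of
$$L_i,\quad L_i^2,\quad w_i,\quad w_iL_i,\quad w_i^2,\quad|K_i|w_i^2$$
are within $o(1)$ of $F_\theta(b)$, $F_\theta(b)$, $0$, $-\varsigma^2f_\theta(b)$, $\varsigma^2$ and $0$, respectively. The fourth value follows from Stein's identity.

Let $\mathcal T$ be the event that the six sample means are within $\varepsilon_n$ of these values. By Bernstein's inequality and (C3), we can let $\varepsilon_n\to0$ so slowly that $P(\mathcal T^c)=o(n^{-Cd})$ for every $C$. Let
$$\mathcal S=\{\tau\in\Theta,\ |\mathbf 1^\top a|\le1,\ |\beta-\beta_\tau^\star|\le1\}.$$
On $\mathcal S\cap\mathcal T$,
$$\tau=F_\theta(b)+o(1),\quad|a|^2=n\{\tau(1-\tau)+o(1)\},\quad a^\top w=n\{\varsigma^2f_\theta(b)+o(1)\}. \tag{S5}$$

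Call $\beta$ *central* if $|\theta|^2\le C_0d/n$, where $C_0$ is a large constant, and put $\alpha_b=\gamma f(b)$. For central $\beta$, the event $\mathcal S\cap\mathcal T$ is empty unless $b$ is within $o(1)$ of $[q_{\tau_L},q_{\tau_U}]$. Uniformly over central $\beta$ and functions with $|g(x)|\le C|x|$, a change of variables gives
$$nE\,g(K_1)=d\Big\{\alpha_b\int g(K(u))\,du+o(1)\Big\}. \tag{S6}$$
For general $\beta$, the left side is $O(d)$.

Finally, fix $\kappa\in(0,1]$ and let $W=|\det(\mathbf Z^\top\Lambda\mathbf Z-i\kappa dI)|$. For $|v|\le1$ and a nonnegative random function $V$ of $\beta$, define
$$\mathcal I(V)=h^{-d}\int E\{1_{\mathcal S}\,p(v)\,E_vV\}\,d\beta .$$

**Lemma 4.** *Let $V$ be $W1_{\mathcal E}$ or $|\det A|1_{\mathcal E}$, where the event $\mathcal E$ may depend on $\beta$. On $\mathcal S\cap\mathcal T$, for every $r>0$,*
$$E_vV\le e^{\kappa rd+o(d)}\Big(\frac d{er}\Big)^dM_\Lambda(r)\,P_v(\mathcal E)^{1/4}. \tag{S7}$$
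*Moreover, let $\pi_b$ be the centered normal density with covariance $F(b)\{1-F(b)\}I_d/\{nf(b)^2\}$. Then*
$$\mathcal I(V)=R+\int_{\rm central}e^{o(d)}(\alpha_bd)^{-d}E(1_{\mathcal S\cap\mathcal T}E_vV)\,\pi_b(\theta)\,d\beta,\qquad0\le R\le Ce^{-d}. \tag{S8}$$
*Both statements are uniform in $\tau$ and $v$.*

*Proof.* The matrix $\mathbf Z^\top\Lambda\mathbf Z$ differs from $G^\top\Lambda G$ by rank at most four. After padding the latter with a zero row and column, $A$ differs from it by rank at most six. By (F1) with $g(x)=\log|x-i\kappa d|$, on $\mathcal S\cap\mathcal T$,
$$\max(W,|\det A|)\le(n+n\|G\|)^C\,|\det(G^\top\Lambda G-i\kappa dI)|.$$
Hölder's inequality and Lemma 1(a) give (S7).

Next we discard $\mathcal T^c$. We always have $h^{-d}p(v)E_vV\le\{n(1+|w|+|a|^{-1})\}^{Cd}$ on $\mathcal S$. For $\tau\in\Theta$, the equation $L(x)=\tau$ has a single root, at which $K$ is bounded away from zero. Hence, for small $t$, the inequality $|a|\le t$ forces $|u_i-u_1|\le Ct$ for all $i$. This has probability at most $(Ct)^{n-1}$. So the bound above has second moment $n^{O(d)}$ on $\mathcal S$, and $\mathcal T^c$ contributes $O(e^{-d})$ by the Cauchy–Schwarz inequality.

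On $\mathcal S\cap\mathcal T$, (S5) gives $p(v)\le(C/n)^{d/2}e^{-cn|\theta|^2}$. Also $EM_\Lambda(1)\le e^{Cd}$. By (S7), the noncentral $\beta$ contribute at most
$$(Cn)^{d/2}\int_{|\theta|^2>C_0d/n}e^{-cn|\theta|^2}d\theta,$$
which is below $e^{-d}$ when $C_0$ is large. For central $\beta$, (S5) gives $p(v)=e^{o(d)}\{nf(b)\}^{-d}\pi_b(\theta)$. This proves (S8). ∎

### S4 Proofs of Theorem 1 and Corollary 1

Choose $\lambda\in(1/\alpha,r_c)$. Direct calculation gives
$$\int T_\lambda(K)(\alpha_b+K)=1+(\alpha_b\lambda-1)J(\lambda).$$
Choose $c_1>0$ such that $1+\lambda K\ge c_1$ and this integral is at least $1+5c_1$ for all $b$ in a neighborhood of $[q_{\tau_L},q_{\tau_U}]$. With $\eta$ as in Lemma 2, let $\mathcal E=\{\lambda_{\min}(A)\le\eta d/2\}$.

*Step 1: $\mathcal I(W1_{\mathcal E})\le e^{-cd}$ for small $\kappa$.* Let $\beta$ be central, and suppose that $\mathcal S\cap\mathcal T$ and (S3) hold. Then
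$$\sum_i|K_i|w_i^2=o(n),\qquad\sum_i|K_i|a_i^2/|a|^2=O(d/n),\qquad|\theta|^2+\|S-I\|=O(d/n).$$
Except with probability $e^{-cd}$, both $\||\Lambda|^{1/2}G\|$ and $|G^\top a|/|a|$ are $O(\sqrt d)$. In that case (S4) gives $\||\Lambda|^{1/2}\Delta\|=o(\sqrt d)$. So $A$ is within $o(d)$ of $(\mathbf 1,G)^\top\Lambda(\mathbf 1,G)$ in operator norm, and Lemma 2 yields $P_v(\mathcal E)\le Ce^{-cd}$.

Take $r=1/\alpha_b<r_c$. Since $m(r)=r$, (S6) gives $EM_\Lambda(r)\le e^{d+o(d)}$. We claim that, for large $C_1$,
$$E[M_\Lambda(r)1\{\text{(S3) fails}\}]\le e^{(1-c)d}.$$
The first condition in (S3) is handled by Markov's inequality, because $E\{M_\Lambda(r)e^{\sum|K_i|}\}\le e^{Cd}$. For the second, and for $0\le t\le1$,
$$E\Big[|P_\Lambda(re^{i\omega})|\,1\Big\{\sum_iT_\lambda(K_i)<(1+4c_1)d\Big\}\Big]\le e^{d\Psi(\omega,t)+o(d)},$$
where
$$\Psi(\omega,t)=\alpha_b\int\{|1+re^{i\omega}K|e^{-tT_\lambda(K)}-1\}+t(1+4c_1).$$
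By Section S1, $\Psi(\omega,0)<1$ for $\omega\ne0$. Also $\Psi(0,0)=1$ and $\partial_t\Psi(0,0)\le-c_1$. Compactness in $(\omega,b)$ shows that $\min_t\Psi$ is bounded below one, which proves the claim.

Since $(\alpha_bd)^{-d}\{d/(er)\}^d=e^{-d}$, Lemma 4 gives $\mathcal I(W1_{\mathcal E})\le Ce^{-d}+e^{(\kappa r_c-c)d+o(d)}$. Here $c$ does not depend on $\kappa$, so we may take $\kappa$ small.

*Step 2: all levels at once.* Work on the event of Lemma 3, intersected with $\{\|\mathbf X\|\le n\}$. The derivatives of $\mathbf X^\top a$ in $(\beta,\tau)$, up to order two, are then bounded by a fixed power of $n$. Let $\delta=n^{-C_2}$ with $C_2$ large.

Suppose that $\beta_0=(b_0,\theta_0)$ is stationary at some $\tau_0\in\Theta$, and that $\lambda_{\min}(A(\beta_0))\le\eta d/4$. Let $H_0$ be the value of $\mathbf Z^\top\Lambda\mathbf Z$ at $\beta_0$. Consider the points $(\tau,b,\theta)$ with $\tau\in\Theta$ and
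$$|\tau-\tau_0|\le\delta^2,\quad|b-b_0|\le\delta^2,\quad|(H_0-i\kappa dI)(\theta-\theta_0)|\le(1-1/d)h\delta .$$
At these points $|\theta-\theta_0|\le\delta$, and Taylor's formula gives
$$|\mathbf Z^\top a|\le(1-1/d)\delta+n^C\delta^2\le\delta .$$
Moreover, $\mathcal S$ and $\mathcal E$ hold there, and $W\ge W(\beta_0)/2$. The set of these points has volume at least $c\delta^4h^d\,\mathrm{vol}(B_\delta)/W(\beta_0)$, where $B_\delta$ is the ball of radius $\delta$ in $\mathbb R^d$. Consequently,
$$\frac1{h^d\,\mathrm{vol}(B_\delta)}\int_\Theta\!\int1_{\mathcal S\cap\mathcal E}\,1\{|\mathbf Z^\top a|\le\delta\}\,W\,d\beta\,d\tau\ge c\delta^4 .$$
The expectation of the left side is at most $\sup_{\tau,v}\mathcal I(W1_{\mathcal E})\le e^{-cd}$. By Markov's inequality, the probability that such a pair $(\beta_0,\tau_0)$ exists tends to zero.

*Step 3: uniqueness.* With probability tending to one, every stationary point at every level therefore has $\ddot\ell_\tau\succeq cI$. The function $\ell_\tau$ is coercive, because $\mathbf X$ has full column rank and $\psi_{\tau,h}$ is within $O(h)$ of the check function. So every trajectory of the gradient flow converges to one of these strict local minima. Their basins are disjoint open sets that cover the connected space $\mathbb R^{d+1}$. Hence there is exactly one. Analyticity follows from the implicit function theorem.

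*Step 4: the case $\gamma=\infty$.* Replace $K_i$ by $dK_i/(nh)$, so that $A=d\ddot\ell_\tau$. Replace the factor $h$ in $\mathcal I$ and in Step 2 by $d/n$, and put $\alpha_b=f(b)$. The new weights tend to zero uniformly. The left side of (S6) is still $O(d)$, and for smooth $g$ it equals $d\{f(b)\dot g(0)+o(1)\}$. Take $\lambda=2/f_{\min}$, $c_1=1/8$ and $r=1/f(b)$, which is again bounded. Then $EM_\Lambda(r)\le e^{d+o(d)}$, and
$$\Psi(\omega,t)=\cos\omega-t\{\lambda f(b)-3/2\}.$$
This is bounded below one at $t=1$, and the rest of the argument is unchanged. ∎

For Corollary 1, (4) and coercivity show that the iterates are bounded and that their increments tend to zero. By (3), every limit point is stationary at each level. It therefore equals $(\hat\beta_{\tau_k})_k$. ∎

### S5 Proof of Theorem 2

Use $(\beta,\tau,\mathbf Z,u)$ as coordinates in place of $(\beta,\tau,\mathbf Z,\epsilon)$. This change has unit Jacobian. Where $a\ne0$, the map $\mathbf X^\top a$ is a submersion in $(\tau,\mathbf Z)$, so its zero set is a smooth manifold. The case $a=0$ forces all residuals to be equal, and almost surely never occurs.

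Apply the area formula to the projection of this manifold onto $(\tau,\mathbf Z,\epsilon)$. The equation $\mathbf 1^\top a=0$ sets $\tau=\bar\tau$ and contributes a factor $1/n$. We obtain the Kac–Rice identity (see Azaïs and Wschebor (2009, Chapter 6))
$$E\int_\Theta N(\tau)\,d\tau=(nh)^{-1}\,\mathcal I(|\det A|),\qquad\text{with }\tau=\bar\tau,\ v=0. \tag{S9}$$

*Upper bound.* By (S6), $EM_\Lambda(r)\le\exp\{d\alpha_bm(r)+o(d)\}$. For each $b$, insert the minimizer $r$ of (2) at $\alpha_b$ into Lemma 4, and then let $\kappa\downarrow0$. The upper limit in Theorem 2 is at most $\max_b\Sigma(\alpha_b)=\Sigma(\alpha)$.

*Lower bound.* If $\alpha\ge\alpha_c$, it suffices that $N(\tau)\ge1$ on the event of Lemma 3. Otherwise, fix $b_0\in(q_{\tau_L},q_{\tau_U})$ with $\alpha_0=\alpha_{b_0}<\alpha_c$. We restrict (S8) to central $\beta$ with $|b-b_0|\le1/n$. For these $\beta$, the event $\mathcal T$ implies $\mathcal S$.

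Fix a small $\varepsilon>0$. Let $\zeta$ be the point in (S1) corresponding to $\alpha_0/(1-2\varepsilon)$. Put $r=|\zeta|$ and $d'=(1-2\varepsilon)d$. As $\varepsilon\downarrow0$, $r$ stays in a compact subset of $(0,\infty)$.

*Step 1: a change of measure.* Tilt the law of $\mathcal F$ by $|P_\Lambda(\zeta)|=\prod_i|1+\zeta K_i|$. The observations remain independent. By (S1), (S6) and Chebyshev's inequality, the following hold with tilted probability tending to one:
$$\sum_iT_\zeta(K_i)=d'+o(d),\quad\sum_i|T_\zeta(K_i)|^2=d'+o(d),\quad\sum_i|K_i|\le Cd,\quad s_{2d}(\Lambda)\ge c_0. \tag{S10}$$
The constant $c_0>0$ can be chosen independently of $\varepsilon$, because the measure of $\{u:c_0\le|K(u)|\le1/(2r)\}$ diverges as $c_0\downarrow0$.

The event $\mathcal T$ also has tilted probability tending to one, since the likelihood ratio has second moment $e^{O(d)}$. If $\mathcal G$ is the intersection of $\mathcal T$ and (S10), then
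$$E\{|P_\Lambda(\zeta)|1_{\mathcal G}\}=\exp\{d\alpha_0m(r)+o(d)\}. \tag{S11}$$
We now bound $E_0|\det A|$ from below on $\mathcal G$.

*Step 2: two special columns.* Rotate $\theta$ onto the first axis, and put $\tilde\Lambda=\Pi\Lambda\Pi$. Since $\Pi\mathbf 1=\mathbf 1$, (S4) gives
$$A=(U,G')^\top\tilde\Lambda(U,G'),\qquad U=(\mathbf 1,z).$$
Here $z$ is normal with covariance $(\sigma/\varsigma)^2I$, and $G'$ is an independent standard normal matrix with $d-1$ columns.

Put $B=U^\top\tilde\Lambda U$ and $\mu=\sum_iK_i$. Then $\det B=z^\top Qz$, where $Q=\mu\tilde\Lambda-\tilde\Lambda\mathbf 1\mathbf 1^\top\tilde\Lambda$. By (F1),
$$\|Q\|\ge\max\{c_0|\mu|,\ |\tilde\Lambda\mathbf 1|^2-|\mu|\}.$$
Moreover,
$$|\tilde\Lambda\mathbf 1|^2=\sum_iK_i^2-\Big(\sum_ia_iK_i\Big)^2\Big/|a|^2\ge cd-Cd^2/n .$$
Thus $\|Q\|\ge c$, so the variance of $\det B$ is bounded away from zero. By (F2), $E_0|\det B|\ge c$.

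Condition on $U$. Taking a Schur complement gives
$$\det A=\det B\cdot\det(G'^\top\Lambda'G'),\qquad\Lambda'=\tilde\Lambda-\tilde\Lambda UB^{-1}U^\top\tilde\Lambda .$$
The matrix $\Lambda'-\Lambda$ has rank at most four.

Since $\zeta$ is nonreal, the functions $T_\zeta$, $|T_\zeta|^2$ and $\min\{\log|1+\zeta x|,\log(1+r)\}$ have bounded variation on $\mathbb R$. By (F1), the first two relations in (S10) also hold for the eigenvalues of $\Lambda'$, and $|P_{\Lambda'}(\zeta)|\ge e^{-o(d)}|P_\Lambda(\zeta)|$. These statements are uniform in $U$.

*Step 3: a large coefficient.* Let $x\in\mathbb C$ satisfy $|1+x|=e^t$, where $|t|\le1/2$. Summing $\log|1+xT_\zeta|\le\mathrm{Re}(xT_\zeta)+|xT_\zeta|^2/2$ over the eigenvalues of $\Lambda'$ gives
$$\log\frac{|P_{\Lambda'}(\zeta(1+x))|}{|P_{\Lambda'}(\zeta)|}\le\frac{d'}2(e^{2t}-1)+o(d)\le d't+2dt^2+o(d).$$
Apply Cauchy's estimate with $t=\pm\varepsilon/4$. Whenever $|j-d'|>\varepsilon d$,
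$$|e_j(\Lambda')|\,r^j\le e^{-\varepsilon^2d/8+o(d)}|P_{\Lambda'}(\zeta)|.$$
These terms together contribute a vanishing fraction of $P_{\Lambda'}(\zeta)$. Hence some $j\in[(1-3\varepsilon)d,(1-\varepsilon)d]$ satisfies
$$|e_j(\Lambda')|\,r^j\ge|P_{\Lambda'}(\zeta)|/(2n).$$

*Step 4: the remaining columns.* Split $G'$ into its first $j$ columns and its last $k=d-1-j$ columns. The determinant formed from the first block is a nonzero polynomial, so it is almost surely nonzero. Eliminating that block leaves a Schur complement $\Lambda''$ with $\mathrm{rank}(\Lambda''-\Lambda)\le j+4$. Hence $s_k(\Lambda'')\ge s_{d+3}(\Lambda)\ge c_0$.

Apply Lemma 1(b) to the last block, conditionally on the first, and then to the first block. This gives
$$E_0\{|\det(G'^\top\Lambda'G')|\mid U\}\ge j!\,|e_j(\Lambda')|\;k!\,(c_0/9)^k .$$
Since $k\le3\varepsilon d$, Stirling's formula and Steps 2 and 3 show that, on $\mathcal G$,
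$$E_0|\det A|\ge\Big(\frac d{er}\Big)^d|P_\Lambda(\zeta)|\exp\{-Cd\varepsilon\log(1/\varepsilon)-o(d)\},$$
where $C$ does not depend on $\varepsilon$.

The central region has $\pi_b$-probability at least $1/2$. Combining (S8), (S9) and (S11), the lower limit in Theorem 2 is at least
$$\alpha_0m(r)-\log(\alpha_0r)-1-C\varepsilon\log(1/\varepsilon)\ge\Sigma(\alpha_0)-C\varepsilon\log(1/\varepsilon).$$
Let $\varepsilon\downarrow0$, and then choose $b_0$ so that $\alpha_0\to\alpha$. ∎
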